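# One Shared Tracker Suffices: Sharp Asymptotic Rates for Linear Communication Schemes in SUN-DSBO

Claude

*Autonomous unpublished manuscript*

## Abstract

SUN-DSBO (Ma et al., 2026) treats decentralized stochastic bilevel problems with a nonconvex lower level. It updates an upper variable $x$, a lower variable $y$, and a proximal copy $\theta$ of $y$. Its linear speedup is known under bounded gradient dissimilarity, or when all three gradients are tracked. We determine how much of this correction is needed.

For every stable, linear, time-invariant communication scheme that preserves network averages, the worst-case stationarity residual under the best constant step size is

$$\Theta\Big(\sqrt{\Delta(\sigma^2/n+\beta\Delta)/K}\Big)$$

once the number $K$ of iterations is large. Here $n$ is the number of agents, $\Delta$ is the initial gap, and $\sigma^2>0$ bounds the variance. The number $\beta$ is a cut norm of the scheme's response to a disturbance common to $y$ and $\theta$. We assume Lipschitz gradients, a fixed and sufficiently small primal-dual step-size ratio, and either a decaying penalty or nonnegative upper-level losses. Dissimilarity is bounded only at the initial point.

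In this setting, linear speedup requires no correction of $x$. Unless gossip averages exactly, it requires correcting both $y$ and $\theta$, even for nonnegative convex quadratic losses. One tracker shared by these two variables is enough.

## 1 Introduction

In decentralized stochastic bilevel optimization (DSBO), a network of agents fits a nested model. Each agent sees only its own data and talks only to its neighbors. Hyperparameter tuning, data cleaning and meta-learning all lead to the problem

$$
\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d_y}} F(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)
\quad\text{s.t.}\quad
y\in\operatorname*{argmin}_{y'}\ G(x,y'):=\frac1n\sum_{i=1}^n g_i(x,y').
\tag{1}
$$

*Plain* decentralized methods combine local gradient steps with gossip. They are usually analyzed under a global bound on the dissimilarity of the local gradients. *Corrected* methods remove that assumption at a cost in memory, and sometimes in communication. Examples are gradient tracking (GT), EXTRA and Exact Diffusion (ED).

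For nonconvex $G$, Ma et al. (2026) introduced SUN-DSBO, a descent-ascent framework in three variables $(x,y,\theta)$. They give the rate $O(1/\sqrt{nK})$ for its two extreme instances:

- SUN-DSBO-SE corrects nothing, and its analysis assumes bounded dissimilarity at both levels.
- SUN-DSBO-GT tracks all three gradients, and needs no such assumption.

The framework also allows a different strategy for each variable, and they leave the analysis of these mixtures open. We ask:

*Which corrections does SUN-DSBO need for linear speedup, and what is the cost of omitting them?*

### 1.1 First attempt: tracking the proximal variable

The variable $\theta$ solves the inner subproblem, so one might correct it alone. This can destabilize the method. The updates used below are recalled in Section 2, and the calculation is in Appendix D.

**Example 1.1.** Take two agents with $f_1=f_2=\frac12(x-1)^2$ and $g_{1,2}=\frac12(y\pm x)^2$, so that (1) has the solution $(1,0)$. Let the gossip matrix have second eigenvalue $\rho\in(0,1)$, and put $b=\rho/(1-\rho)$. Use a fixed penalty $\mu$, a small step $\lambda$ for $\theta$, and the step $c\lambda$ for $x$ and $y$. Started from the origin, the method can converge only to a point with

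$$
(\mu+r)x=\mu,\qquad r=\lambda(b_\theta-cb_y)+O(\lambda^2).
$$

Here $b_y$ and $b_\theta$ equal $0$ for a tracked variable and $b$ for a plain one. If only $\theta$ is tracked and $\mu\le c\lambda b/2$, the iteration has an exponentially growing mode.

The two copies of the lower-level gradient thus create errors of opposite sign. One could try to cancel these errors by adjusting the gossip weights. Our lower bound shows that such a cancellation does not restore linear speedup. Both errors must be removed, but a single correction can remove them together.

### 1.2 Main contributions

The following results hold for constant step sizes and large $K$, under the assumptions of Section 3.1.

- **A sharp rate for every linear scheme.** We attach a number $\beta$ to each scheme and network. Heterogeneity then costs as much as an extra variance $\beta\Delta$ that is not divided by $n$ (Theorem 3.7). The upper and lower bounds match up to constants independent of the scheme and the network.
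- **A classification of mixed strategies.** Among mixtures of plain, GT, EXTRA and ED updates with inexact gossip, linear speedup holds exactly when both $y$ and $\theta$ are corrected (Corollary 3.8). Otherwise, on a ring with fixed $\Delta$ and $\sigma$, the rate is $\Theta(n/\sqrt K)$.
- **One shared tracker.** We give a scheme with $\beta=0$ that stores one extra vector of $\mathbb R^{d_y}$ per agent. On bounded-degree networks, with boundedly many communication rounds per iteration, this storage is optimal among linear schemes up to a constant factor (Proposition 3.9).

**Table 1.** Tracking strategies and their costs per agent. The network constant $b(W)$ is defined in (6), and $c$ is the step-size ratio.

| Tracked variables | Extra storage | Numbers broadcast per iteration | $\beta$ |
|---|---|---|---|
| none (SUN-DSBO-SE) | $0$ | $d_x+2d_y$ | $(1+c)\,b(W)$ |
| $x,y$ | $d_x+d_y$ | $2d_x+3d_y$ | $b(W)$ |
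| $x,\theta$ | $d_x+d_y$ | $2d_x+3d_y$ | $c\,b(W)$ |
| $y,\theta$ | $2d_y$ | $d_x+4d_y$ | $0$ |
| $x,y,\theta$ (SUN-DSBO-GT) | $d_x+2d_y$ | $2d_x+4d_y$ | $0$ |
| shared tracker (Algorithm 1) | $d_y$ | $d_x+3d_y$ | $0$ |

**Related works.** The Moreau envelope reformulation behind SUN-DSBO is due to Gao et al. (2023) and Liu et al. (2024). The closest study of mixed strategies is SPARKLE (Zhu et al., 2024). It treats strongly convex lower levels with second-order oracles, and finds that the lower-level strategy governs the transient time. Every SPARKLE variant corrects all of its variables, so it does not address which corrections can be dropped.

In single-level optimization, Alghunaim and Yuan (2022) give a unified analysis of corrected methods. For the plain method, Koloskova et al. (2020) prove a heterogeneity lower bound in the strongly convex case, and Takezawa et al. (2026) refine the dependence on the spectrum. Versini et al. (2026) express its stationary bias through the matrix that appears in our (6). For federated averaging, Huang et al. (2023) show that lower-bounded local losses can replace bounded dissimilarity without changing the leading term $1/\sqrt{nK}$. Our lower bound shows that this principle fails for SUN-DSBO, whose objective does not control the lower-level loss.

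We borrow several ideas. Viewing decentralized methods as linear systems follows Sundararajan et al. (2019), and our storage bound is an instance of the internal model principle (Francis and Wonham, 1976). Our Lyapunov function is a saddle envelope (see Grimmer et al., 2023) with the sign of the dual proximal term reversed. It is a smooth counterpart of the function of Brayton and Moser (1964). Using an envelope to absorb gradient noise follows Davis and Drusvyatskiy (2019).

## 2 Proposed framework

### 2.1 Preliminaries

Write $\omega=(x,y)$ and $z=(x,y,\theta)$. For $\gamma,\mu>0$, define

$$
\Lambda_{i,\mu}(z)=\mu f_i(x,y)+g_i(x,y)-g_i(x,\theta)-\frac1{2\gamma}\|\theta-y\|^2,
\qquad \Lambda_\mu=\frac1n\sum_i\Lambda_{i,\mu}.
$$

The penalty function is $\Psi_\mu(\omega)=\max_\theta\Lambda_\mu(\omega,\theta)$. It equals $\mu F+G-V_\gamma$, where $V_\gamma$ is the Moreau envelope of $G$ in $y$.

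The local direction $A_{i,\mu}=(\nabla_\omega\Lambda_{i,\mu},-\nabla_\theta\Lambda_{i,\mu})$ is

$$
A_{i,\mu}(z)=\begin{pmatrix}
\mu\nabla_xf_i(x,y)+\nabla_xg_i(x,y)-\nabla_xg_i(x,\theta)\\
\mu\nabla_yf_i(x,y)+\nabla_yg_i(x,y)+(\theta-y)/\gamma\\
\nabla_yg_i(x,\theta)+(\theta-y)/\gamma
\end{pmatrix}.
\tag{2}
$$

We write $A_\mu$ for its average over the agents.

At iteration $k$, agent $i$ evaluates (2) at its iterate $z_i^k$ with $\mu=\mu_k$, using one fresh sample for $f_i$ and one for $g_i$. The result is $D_i^k=(D^k_{x,i},D^k_{y,i},D^k_{\theta,i})$. As in Ma et al. (2026), the step sizes are $\lambda_\theta=\lambda$ and $\lambda_x=\lambda_y=c\lambda$. Put $\Gamma=\operatorname{diag}(cI,cI,I)$.

Bold letters stack the agents' vectors. A bar denotes the average over agents, and a tilde the deviation from that average. An $n\times n$ matrix acts on the agent index. We set $J=\mathbf 1\mathbf 1^\top/n$.

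### 2.2 A unified description of decentralized strategies

**Definition 2.1 (Linear scheme).** Suppose all agents start at the same point. An update rule is a *linear scheme* if, for every input sequence $(\mathbf D^k)$,

$$
\bar z^{k+1}=\bar z^k-\lambda\Gamma\bar D^k,\qquad
\tilde{\mathbf z}^{k+1}=-\lambda\sum_{t=0}^kH_t\mathbf D^{k-t},\qquad
H_t=\begin{pmatrix}H_t^{xx}&0&0\\0&H_t^{yy}&H_t^{y\theta}\\0&H_t^{\theta y}&H_t^{\theta\theta}\end{pmatrix}.
\tag{3}
$$

The blocks are $n\times n$ matrices with zero row and column sums. They do not depend on $\lambda$, on $K$, or on the problem. We require the stability condition $M:=\sum_{t\ge0}(t+1)\|H_t\|<\infty$.

Let $H=\sum_tH_t$. The response to a constant disturbance that enters $y$ and $\theta$ equally is described by

$$
B_y=H^{yy}+H^{y\theta},\qquad B_\theta=H^{\theta y}+H^{\theta\theta}.
$$

We measure it in the normalized cut norm, written with sign vectors:

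$$
\beta:=\|B_y\|_\square+\|B_\theta\|_\square,\qquad
\|B\|_\square:=\frac1n\max_{s,q\in\{\pm1\}^n}q^\top Bs .
\tag{4}
$$

The maximum is unchanged if $s$ and $q$ range over $[-1,1]^n$. Grothendieck's inequality, whose real constant is below $2$ (see Alon and Naor, 2006), gives

$$
\frac1n\sum_i\Big\|\sum_jB_{ij}\eta_j\Big\|\le2\|B\|_\square\max_j\|\eta_j\|
\tag{5}
$$

for vectors $\eta_j$ in any Euclidean space.

**Mixed strategies.** Let $W$ be symmetric, nonnegative and doubly stochastic, with $\|W-J\|<1$. Each variable $\phi\in\{x,y,\theta\}$ may use one of the four rules below. In the table, $\mathbf D$ is the estimator of that variable, $\mathbf T^{-1}=\mathbf D^{-1}=0$, and $\boldsymbol\phi^{-1}=\boldsymbol\phi^0$.

On an eigenvector of $W$ with eigenvalue $\rho\ne1$, the block $H_t^{\phi\phi}$ acts as the scalar $(\lambda_\phi/\lambda)h_t$.

| Rule | Update | $\sum_th_tX^t$ |
|---|---|---|
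| plain | $\boldsymbol\phi^{k+1}=W(\boldsymbol\phi^k-\lambda_\phi\mathbf D^k)$ | $\frac{\rho}{1-\rho X}$ |
| GT | $\mathbf T^k=W(\mathbf T^{k-1}+\mathbf D^k-\mathbf D^{k-1})$, $\ \boldsymbol\phi^{k+1}=W(\boldsymbol\phi^k-\lambda_\phi\mathbf T^k)$ | $\frac{\rho^2(1-X)}{(1-\rho X)^2}$ |
| EXTRA | $\boldsymbol\phi^{k+1}=(I+W)(\boldsymbol\phi^k-\frac12\boldsymbol\phi^{k-1})-\lambda_\phi(\mathbf D^k-\mathbf D^{k-1})$ | $\frac{1-X}{1-(1+\rho)(X-X^2/2)}$ |
| ED (if $W\succ-\frac13I$) | $\boldsymbol\phi^{k+1}=W\big(2\boldsymbol\phi^k-\boldsymbol\phi^{k-1}-\lambda_\phi(\mathbf D^k-\mathbf D^{k-1})\big)$ | $\frac{\rho(1-X)}{1-2\rho X+\rho X^2}$ |

All poles lie outside the closed unit disk, so every mixture is a linear scheme. The three corrected rules have generating functions that vanish at $X=1$. Hence

$$
\beta=\big(c\,\mathbb I[y\text{ plain}]+\mathbb I[\theta\text{ plain}]\big)\,b(W),
\qquad b(W):=\Big\|\sum_{t\ge1}(W^t-J)\Big\|_\square .
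\tag{6}
$$

**A shared tracker.** The off-diagonal blocks in (3) allow one correction to serve two variables.

> **Algorithm 1 (SUN-DSBO with a shared tracker).** Set $m_i^0=0\in\mathbb R^{d_y}$. At iteration $k$, agent $i$ computes $D_i^k$ and then
> $$m_i^{k+1}=\sum_jW_{ij}\big(m_j^k+D^k_{\theta,j}\big)-D^k_{\theta,i},$$
> $$z_i^{k+1}=\sum_jW_{ij}\Big(z_j^k-\lambda\Gamma\big[D_j^k+(0,m_j^{k+1},m_j^{k+1})\big]\Big).$$

Here $\mathbf T^k=\mathbf D_\theta^k+\mathbf m^{k+1}$ is the GT direction of $\theta$, and $y$ moves along $\mathbf T^k+\mathbf D_y^k-\mathbf D_\theta^k$. So Algorithm 1 is a linear scheme. When $\mathbf D_y=\mathbf D_\theta$, both variables follow GT. Therefore $B_y=B_\theta=0$ and $\beta=0$.

## 3 Theoretical analysis

### 3.1 General assumptions

Fix $L,\Delta,\sigma>0$ and $\zeta\ge0$.

**Assumption 3.1 (Smoothness).** The gradients $\nabla f_i$ and $\nabla g_i$ are $L$-Lipschitz in $(x,y)$, and $F\ge0$.

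**Assumption 3.2 (Stochastic oracle).** The stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent across agents and iterations.

**Assumption 3.3 (Initialization).** All agents start at $z^0=(x^0,y^0,y^0)$, and $\Psi_{\mu_0}(\omega^0)\le\Delta$. At the single point $\omega^0$, we have $\|\nabla f_i-\nabla F\|\le\zeta$ and $\|\nabla g_i-\nabla G\|\le\zeta$ for every $i$.

**Assumption 3.4 (Parameters).** We have $0<\gamma<1/(2L)$ and $\mu_k=\mu_0(k+1)^{-p}$, with $\mu_0>0$ and $p\ge0$. If $p=0$, each $f_i$ is nonnegative. The step-size ratio satisfies

$$
0<c<\frac{1-\gamma L}{1+(1+\mu_0)\gamma L}.
$$

Let $\mathcal P$ be the class of problems and oracles, in all dimensions, that satisfy these assumptions. For a given scheme, we study the worst case of the residual used by Ma et al. (2026):

$$
\mathcal R_K(\lambda)=\sup_{\mathcal P}\ \frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Psi_{\mu_k}(\bar x^k,\bar y^k)\|^2 .
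$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend **only on $(L,\gamma,\mu_0,c)$**. "For large $K$" means above a threshold that may also depend on the scheme and on $n,p,\Delta,\sigma,\zeta$.

### 3.2 Theoretical results

**Results for general linear schemes.** We begin with the upper bound, which is proved in Appendix B.

**Theorem 3.5 (Convergence rate).** Under Assumptions 3.1–3.4, there is $\tau_0>0$, depending only on $(L,\gamma,\mu_0,c)$, with the following property. For every linear scheme, the step size

$$\lambda=\tau_0\Big[\Big(\beta+\frac{\sigma^2}{n\Delta}\Big)K\Big]^{-1/2}$$

gives, for large $K$,

$$
\mathcal R_K(\lambda)\lesssim\sqrt{\frac\Delta K\Big(\frac{\sigma^2}n+\beta\Delta\Big)} .
$$

On the subclass where $\|\nabla_yg_i-\nabla_yG\|\le\zeta$ everywhere, the same statement holds with $\beta$ replaced by $0$.

By the last sentence, SUN-DSBO-SE needs a global dissimilarity bound only for $\nabla_yg_i$. The next theorem, proved in Appendix C, shows that this remaining assumption cannot be dropped.

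**Theorem 3.6 (Error floor with exact gradients).** Let the parameters satisfy Assumption 3.4, and fix a linear scheme with $\beta>0$. For every sufficiently small $\lambda$, there is a problem in $\mathcal P$ on which

$$
\|\nabla\Psi_{\mu_k}(\bar x^k,\bar y^k)\|^2\gtrsim\lambda\beta\Delta
\qquad\text{for every }0\le k\le\lambda^{-5/2}.
$$

This problem has $d_x=1$, $d_y\le3$ and exact gradients. All its losses are nonnegative convex quadratics, and the agents' gradients agree at the initial point. Each $g_i$ is strongly convex in $y$. The modulus may depend on $\lambda$, but can be taken to be $L/16$ when $p=0$.

The floor is linear in $\lambda$, like the floor $\lambda\sigma^2/n$ caused by noise. It therefore changes the leading term of the rate.

**Theorem 3.7 (Sharp rate).** Under Assumptions 3.1–3.4, every linear scheme satisfies, for large $K$,

$$
\inf_{\lambda>0}\mathcal R_K(\lambda)\asymp\sqrt{\frac{\Delta\sigma^2}{n_{\rm eff}K}},
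\qquad \frac1{n_{\rm eff}}:=\frac1n+\frac{\beta\Delta}{\sigma^2}.
$$

The lower bound already holds for nonnegative convex quadratic losses.

We say that a scheme has *linear speedup* if its rate is $\asymp\sqrt{\Delta\sigma^2/(nK)}$ at every noise level $\sigma>0$. By Theorem 3.7, this happens exactly when $B_y=B_\theta=0$. Making the two responses equal, as Example 1.1 suggests, is not sufficient.

**Results for specific strategies.** The next two statements are proved in Appendix D.

**Corollary 3.8 (Mixed strategies).** Under Assumptions 3.1–3.4, Algorithm 1 has linear speedup. If $W\ne J$, a mixture of the four rules in Section 2.2 has linear speedup if and only if neither $y$ nor $\theta$ is plain.

If $y$ or $\theta$ is plain, then the following hold.

1. If each row of $W$ has at most $d\le n/2$ nonzero entries, then $n_{\rm eff}\lesssim\sqrt d\,\sigma^2/\Delta$.
2. On the ring with $n\ge3$ agents and weights $(\frac14,\frac12,\frac14)$, the rate for large $K$ is $\asymp\sqrt{\Delta\sigma^2/(nK)}+n\Delta/\sqrt K$.

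**Proposition 3.9 (Storage).** Suppose the $\theta$-update of a linear scheme has the form

$$
\boldsymbol\theta^{k+1}=P_1\mathbf y^k+P_2\boldsymbol\theta^k+P_3\mathbf m^k-\lambda\big(Q_1\mathbf D_y^k+Q_2\mathbf D_\theta^k\big),
$$

where $\mathbf m^k$ lists the $N$ auxiliary vectors of $\mathbb R^{d_y}$ stored in the whole network, and $\mathbf m^0=0$. Suppose each row of $Q_1+Q_2$ has at most $d$ nonzero entries. If $\beta=0$, then $N\ge n/d-1$.

Algorithm 1 has $N=n$ and $Q_1+Q_2=W^2$.

## 4 Conclusion

For linear communication schemes, the leading cost of heterogeneity in SUN-DSBO is determined by the response to a disturbance common to $y$ and $\theta$. Under our assumptions, this settles which mixed strategies have linear speedup and shows that one shared tracker is enough.

*Scope and open questions.* The lower bounds concern the schemes of Definition 2.1 with constant step sizes and a fixed ratio. They do not cover arbitrary algorithms, and the hard problem depends on the step size. Momentum estimators, varying step sizes and changing networks remain open. We have not optimized the threshold on $K$. When the $f_i$ are not individually bounded below, the threshold given by our proof grows without bound as $p\downarrow0$. A tracker for $x$ may therefore still shorten the transient phase.

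## Appendix A. Proof sketch

**Upper bound.** With $\lambda\approx K^{-1/2}$, the iterates can travel a distance of order $K^{1/4}$, and the dissimilarity can grow at the same rate. By (2), its large part enters the $y$ and $\theta$ directions equally. The rest is controlled by $\|y-\theta\|$ and by the terms $\mu_k\nabla f_i$. Our Lyapunov function bounds $\|y-\theta\|^2$, so only $B_y$ and $B_\theta$ affect the leading term.

**Lower bound.** We give $\Psi$ a shallow slope along $x$, of length $R\approx\sqrt{\Delta/(\lambda\beta)}$. As $x$ advances, the agents come to disagree about one lower-level coordinate. That disagreement pushes the average of another coordinate away from stationarity. The two resulting gradient components have sizes about $\lambda\beta|R-x|$ and $\lambda\beta|x|$, and they cannot both be small.

## Appendix B. Proof of Theorem 3.5

### B.1 Notations

For stacked vectors, let $|\mathbf v|^2=\frac1n\sum_i\|v_i\|^2$. For a random sequence, let $[\mathbf v]=\frac1K\sum_{k<K}\mathbb E|\mathbf v^k|^2$, with the Euclidean norm used for unstacked vectors.

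Decompose $D_i^k=A^k+h_i^k+\varepsilon_i^k+\xi_i^k$, where

$$
A^k=A_{\mu_k}(\bar z^k),\qquad
h_i^k=A_{i,\mu_k}(\bar z^k)-A^k,\qquad
\varepsilon_i^k=A_{i,\mu_k}(z_i^k)-A_{i,\mu_k}(\bar z^k).
$$

Put $e^k=\bar\varepsilon^k$. Given the past, the noises $\xi_i^k$ are independent and centered, with second moments $\lesssim\sigma^2$. Smoothness and Assumption 3.3 give

$$
\|\varepsilon_i^k\|\lesssim\|\tilde z_i^k\|,\qquad \|h_i^k\|\lesssim\zeta+\|\bar z^k-z^0\|.
\tag{7}
$$

All second moments are finite, by induction on $k$.

### B.2 Preliminary lemmas

Put $\nu=1/\gamma-L$ and $\ell=1/\gamma+(1+\mu_0)L$. For $0\le\mu\le\mu_0$, the function $\Lambda_\mu$ is $\nu$-strongly concave in $\theta$. It is also $\ell$-weakly convex in $\omega$. Indeed, $\mu F+G$ contributes at most $(1+\mu_0)L$, and the other two terms contribute $\max\{L,1/\gamma\}=1/\gamma$.

Assumption 3.4 says that $c\ell<\nu$. Set $a=(c\ell+\nu)/2$ and define

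$$
S_\mu(z)=\min_{\omega'}\max_{\theta'}Q(\omega',\theta';z),\qquad
Q(\omega',\theta';z)=\Lambda_\mu(\omega',\theta')+\frac a{2c}\|\omega'-\omega\|^2+\frac a2\|\theta'-\theta\|^2 .
$$

**Lemma B.1.** The function $S_\mu$ is nondecreasing in $\mu\in[0,\mu_0]$, and its gradient has Lipschitz constant $\lesssim1$. Moreover:

1. $\langle\nabla S_\mu,\Gamma A_\mu\rangle\gtrsim\|A_\mu\|^2$ and $\|\nabla S_\mu\|\lesssim\|A_\mu\|$.
2. $\|y-\theta\|^2+\mu F(\omega)\lesssim S_\mu(z)$.
3. $S_\mu(x,y,y)\lesssim\Psi_\mu(x,y)$.
4. $\|\nabla\Psi_\mu(\omega)\|\lesssim\|A_\mu(\omega,\theta)\|$ for every $\theta$.

*Proof.* Monotonicity in $\mu$ follows from $F\ge0$.

Since $a/c>\ell$ and $a<\nu$, the function $Q$ is strongly convex in $\omega'$ and strongly concave in $\theta'$. Let $Ez=(\omega/c,-\theta)$. The map $T(z)=A_\mu(z)+aEz$ is then strongly monotone and Lipschitz. The unique saddle point $z^\dagger$ of $Q$ solves $T(z^\dagger)=aEz$, so it is Lipschitz in $z$.

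For two centers $z_1$ and $z_2$, the saddle inequalities give

$$
Q(\omega_2^\dagger,\theta_1^\dagger;z_2)-Q(\omega_2^\dagger,\theta_1^\dagger;z_1)
\le S_\mu(z_2)-S_\mu(z_1)\le
Q(\omega_1^\dagger,\theta_2^\dagger;z_2)-Q(\omega_1^\dagger,\theta_2^\dagger;z_1).
$$

Only the quadratic terms survive in the outer differences. Hence $\nabla S_\mu(z)=a\Gamma^{-1}(z-z^\dagger)$, which is Lipschitz.

(1) We have $A_\mu(z)=T(z)-T(z^\dagger)$, so $\|A_\mu(z)\|\asymp\|z-z^\dagger\|$. Also,

$$
\langle\nabla S_\mu,\Gamma A_\mu\rangle=a\langle z-z^\dagger,T(z)-T(z^\dagger)\rangle\gtrsim\|z-z^\dagger\|^2 .
$$

(2) Taking $\theta'=y^\dagger$ gives

$$
S_\mu(z)\ge\mu F(\omega^\dagger)+\frac a{2c}\|\omega^\dagger-\omega\|^2+\frac a2\|y^\dagger-\theta\|^2 .
$$

This bounds $\|y-\theta\|^2$. Since $F\ge0$ is $L$-smooth, $\|\nabla F\|^2\le2LF$. It follows that $F(\omega)\le2F(\omega^\dagger)+L\|\omega-\omega^\dagger\|^2$, which bounds $\mu F(\omega)$.

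(3) Let $\theta^*$ maximize $\Lambda_\mu(\omega,\cdot)$. Then $\Lambda_\mu(\omega,\theta')\le\Psi_\mu(\omega)-\frac\nu2\|\theta'-\theta^*\|^2$ for all $\theta'$. At $\theta'=y$ the left side is $\mu F\ge0$, so $\frac\nu2\|y-\theta^*\|^2\le\Psi_\mu(\omega)$. Taking $\omega'=\omega$ in the definition of $S_\mu$ now gives

$$
S_\mu(\omega,y)\le\Psi_\mu(\omega)+\frac{a\nu}{2(\nu-a)}\|y-\theta^*\|^2\le\frac\nu{\nu-a}\Psi_\mu(\omega).
$$

(4) Use $\nabla\Psi_\mu(\omega)=\nabla_\omega\Lambda_\mu(\omega,\theta^*)$, smoothness, and $\nu\|\theta-\theta^*\|\le\|\nabla_\theta\Lambda_\mu(\omega,\theta)\|$. ∎

Write $S^k=S_{\mu_k}(\bar z^k)$ and

$$
U=\frac\Delta{\lambda K}+\frac{\lambda\sigma^2}n+[e].
$$

**Lemma B.2.** If $\lambda$ is below a constant depending only on $(L,\gamma,\mu_0,c)$ and $\lambda K\ge1$, then

$$
[A]\lesssim U,\qquad
\max_{k\le K}\mathbb ES^k\lesssim\lambda KU,\qquad
\max_{k\le K}\mathbb E\|\bar z^k-z^0\|^2\lesssim\lambda^2K^2U .
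$$

*Proof.* By (3), $\bar z^{k+1}=\bar z^k-\lambda\Gamma(A^k+e^k+\bar\xi^k)$. Apply the smoothness of $S_{\mu_k}$, Lemma B.1(1), Young's inequality and $\mu_{k+1}\le\mu_k$. For small $\lambda$ this gives

$$
\mathbb ES^{k+1}\le\mathbb ES^k-C_1\lambda\,\mathbb E\|A^k\|^2+C_2\Big(\lambda\,\mathbb E\|e^k\|^2+\frac{\lambda^2\sigma^2}n\Big),
$$

with $C_1,C_2>0$ depending only on $(L,\gamma,\mu_0,c)$. Since $S^k\ge0$ and $S^0\lesssim\Delta$, summing proves the first two bounds.

Cauchy–Schwarz and the orthogonality of martingale differences give

$$
\mathbb E\|\bar z^k-z^0\|^2\lesssim\lambda^2K^2([A]+[e])+\lambda^2K\sigma^2/n .
$$

The last term is at most $\lambda KU\le\lambda^2K^2U$. ∎

### B.3 Convergence analysis

Fix $\tau>0$ and let $\lambda=\tau/\sqrt K$. In this subsection, $O(\cdot)$ and $o(1)$ refer to $K\to\infty$. They may depend on $\tau$, the scheme and the class parameters, but they are uniform over $\mathcal P$. Our goal is to bound $[e]$ by a fraction of $U$.

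**Step 1: a crude consensus bound.** By (7) and Lemma B.2, $[\mathbf h]=O(1+KU)$. The blocks of $H_t$ annihilate the common term $A^k$. So Minkowski's inequality and (3) give

$$
[\tilde{\mathbf z}]\lesssim\lambda^2M^2\big([\mathbf h]+[\tilde{\mathbf z}]+\sigma^2\big).
$$

For large $K$, it follows that $[\tilde{\mathbf z}]=O(U+1/K)$.

**Step 2: the dissimilarity varies slowly.** Put $\mathbf j^0=\mathbf h^0$, so that $|\mathbf j^0|\lesssim\zeta$. For $k\ge1$, put $\mathbf j^k=\mathbf h^k-\mathbf h^{k-1}$. Then

$$
|\mathbf j^k|\lesssim\|\bar z^k-\bar z^{k-1}\|+(\mu_{k-1}-\mu_k)\big(\zeta+\|\bar z^k-z^0\|\big).
$$

Since $\sum_k(\mu_{k-1}-\mu_k)^2\le\mu_0^2$, Lemma B.2 yields $[\mathbf j]=O(U+1/K)$.

Let $H_{>t}=\sum_{t'>t}H_{t'}$, so that $\sum_t\|H_{>t}\|\le M$. Summation by parts in (3) gives

$$
\tilde{\mathbf z}^{k+1}=-\lambda H\mathbf h^k+\mathbf r^k,\qquad
\mathbf r^k=\lambda\sum_{t=0}^k\Big(H_{>t}\,\mathbf j^{k-t}-H_t\big(\boldsymbol\varepsilon^{k-t}+\boldsymbol\xi^{k-t}\big)\Big).
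\tag{8}
$$

By Step 1 and Minkowski's inequality, $[\mathbf r]=O((U+1)/K)$.

**Step 3: isolating the common disturbance.** Write $h_i^k=(0,\eta_i^k,\eta_i^k)+\delta_i^k$, where

$$\eta_i^k=\nabla_y(g_i-G)(\bar x^k,\bar\theta^k).$$

By (2),

$$
\|\eta_i^k\|\le\zeta+2L\|\bar z^k-z^0\|,\qquad
\|\delta_i^k\|\le2L\|\bar y^k-\bar\theta^k\|+\mu_k\|\nabla(f_i-F)(\bar\omega^k)\| .
$$

We claim that

$$
\lambda^2[\boldsymbol\delta]\le o(1)U+O(1/K).
\tag{9}
$$

By Lemmas B.1(2) and B.2, the term $\|\bar y^k-\bar\theta^k\|$ contributes $O(\lambda^3KU)=o(1)U$. For the other term there are two cases.

- If $p>0$, it contributes $\lesssim\lambda^2(\zeta^2+\lambda^2K^2U)\cdot\frac1K\sum_{k<K}\mu_k^2$. The last factor tends to zero.
- If $p=0$, then every $f_i\ge0$, so $\frac1n\sum_i\|\nabla(f_i-F)\|^2\le\frac1n\sum_i\|\nabla f_i\|^2\le2LF$. Lemmas B.1(2) and B.2 again give a contribution $O(\lambda^3KU)$.

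This proves (9).

**Step 4: conclusion.** We have $e^0=0$. By (7), (8) and (5),

$$
\|e^{k+1}\|\lesssim\frac1n\sum_i\|\tilde z_i^{k+1}\|
\le2\lambda\beta\max_i\|\eta_i^k\|+\lambda M|\boldsymbol\delta^k|+|\mathbf r^k| .
$$

Squaring, averaging and using Lemma B.2 gives

$$
[e]\le C_3\beta^2\tau^4U+o(1)U+O(1/K),
\tag{10}
$$

where $C_3$ depends only on $(L,\gamma,\mu_0,c)$.

Choose $\tau_0$ with $C_3\tau_0^4\le1/4$, and set $\tau=\tau_0(\beta+\sigma^2/(n\Delta))^{-1/2}$. For large $K$, (10) gives $[e]\le U/2+O(1/K)$. Therefore

$$
U\le\frac{2\Delta}{\lambda K}+\frac{2\lambda\sigma^2}n+O(1/K)
\lesssim\sqrt{\frac\Delta K\Big(\frac{\sigma^2}n+\beta\Delta\Big)} .
$$

The first claim follows from Lemmas B.1(4) and B.2.

If $\|\nabla_yg_i-\nabla_yG\|\le\zeta$ everywhere, then $\|\eta_i^k\|\le\zeta$ and the first term of (10) is absent. We may then take $\tau=\tau_0\sqrt{n\Delta}/\sigma$, which proves the second claim. ∎

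## Appendix C. Proofs of Theorems 3.6 and 3.7

### C.1 Notations

Multiplying all losses by a constant and dividing $\lambda$ and $\gamma$ by it leaves the iterates unchanged. So we may assume $L=8$, and hence $\gamma<1/16$. Of the ratio condition, we use only $0<c<1$. All instances start at the origin.

For $s,q\in\mathbb R^n$, let $\langle s,q\rangle=\frac1ns^\top q$. For $\chi>0$, put

$$
\Gamma_2=\begin{pmatrix}c&0\\0&1\end{pmatrix},\qquad
N_\chi=\begin{pmatrix}\chi-1/\gamma&1/\gamma\\-1/\gamma&\chi+1/\gamma\end{pmatrix}.
$$

The matrix $\Gamma_2N_\chi$ has determinant $c\chi^2>0$ and trace $(1+c)\chi+(1-c)/\gamma>0$. Its eigenvalues therefore have positive real parts. In the norm given by its Lyapunov equation, $I-\lambda\Gamma_2N_\chi$ contracts by a factor $1-\Omega(\lambda)$ for small $\lambda$. Hence

$$
\lambda\sum_{j\ge0}\|(I-\lambda\Gamma_2N_\chi)^j\|\lesssim1,\qquad \chi\in\{1,3,4\}.
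\tag{11}
$$

We will also use the following formula. For a scalar convex quadratic $g$, the gap between $g$ and its Moreau envelope is $\gamma(g')^2/(2(1+\gamma g''))$.

### C.2 Preliminary lemmas

For $0<\kappa\le1$, set $R=\sqrt{2\Delta/(\gamma\kappa^2)}$.

**Lemma C.1 (A shallow slope).** Suppose gradients are exact and $f_i=0$. Suppose a coordinate $u$ of $y$ enters each $g_i$ only through the term $\frac12(\kappa u+x-R)^2$. Let $u'$ be the matching coordinate of $\theta$, and put

$$r^k=R-\bar x^k-\kappa\bar u^k,\qquad d^k=\bar u'^k-\bar u^k.$$

If $\lambda\le\gamma/2$, then

$$
d^{k+1}=\Big(1-\frac{\lambda(1-c)}\gamma-\lambda\kappa^2\Big)d^k+\lambda(1-c)\kappa r^k,
\tag{12}
$$

and for $k\ge1$,

$$
|d^k|\le\gamma\kappa\max_{j<k}|r^j|,\qquad
|\kappa\bar u^k|\lesssim\kappa^2(1+\lambda\kappa^2k)\max_{j<k}|r^j| .
\tag{13}
$$

*Proof.* By (2), the averaged directions are $\bar D_u=d/\gamma-\kappa r$ and $\bar D_{u'}=\bar D_u+\kappa^2d$. This gives (12), and the first bound in (13) follows by induction.

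The same two formulas give

$$\bar u^{k+1}-\bar u^k=\frac c{1-c}\big(d^{k+1}-d^k+\lambda\kappa^2d^k\big).$$

Summing proves the second bound. ∎

**Lemma C.2 (Homogeneous lower bounds).** Every linear scheme satisfies:

1. $\mathcal R_K(\lambda)\gtrsim\Delta/(1+\lambda K)$ for $\lambda\le\gamma/2$.
2. $\mathcal R_K(\lambda)\gtrsim\lambda\sigma^2/n$ for $K\ge2$ and $\lambda\ge1/K$.

*Proof.* (1) Take $f_i=0$ and $g_i=\frac12(\kappa u+x-R)^2$, with exact gradients. Let $\kappa^2=\delta/(1+\lambda K)$ for a small constant $\delta$. Then

$$\Psi=\frac{\gamma\kappa^2r^2}{2(1+\gamma\kappa^2)},$$

which is at most $\Delta$ at the origin. Also, $\bar x^{k+1}-\bar x^k=c\lambda\kappa d^k$.

Suppose $|r^j|\le2R$ for all $j<k$, where $k\le K$. By (13),

$$|\bar x^k|+|\kappa\bar u^k|\lesssim\kappa^2(1+\lambda K)R=\delta R.$$

For small $\delta$, induction gives $|r^k-R|\le R/2$ for all $k\le K$. Thus $|\partial_x\Psi|^2\gtrsim\kappa^4R^2\asymp\kappa^2\Delta$ at every iterate.

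(2) Take $f_i=0$ and $g_i(x,y;\xi)=\frac12(y+\xi)^2$, where $\xi=\pm\sigma$ with equal probability. The pair $V=(\bar y,\bar\theta)^\top$ satisfies

$$V^{k+1}=(I-\lambda\Gamma_2N_1)V^k-\lambda(c,1)^\top\bar\xi^k.$$

Hence

$$
\mathbb E(\bar y^k)^2=\frac{\lambda^2\sigma^2}n\sum_{j<k}\Big((1,0)(I-\lambda\Gamma_2N_1)^j(c,1)^\top\Big)^2 .
$$

We have $\|(I-\lambda\Gamma_2N_1)^j-I\|\le e^{\lambda j\|\Gamma_2N_1\|}-1$. So each summand is at least $c^2/4$ when $\lambda j$ is at most a small constant $\delta$. There are at least $\min\{k,\delta/\lambda\}$ such indices $j$. Since $\partial_y\Psi=\gamma y/(1+\gamma)$, averaging over $k<K$ proves the claim. ∎

### C.3 Proof of Theorem 3.6

**The instance.** Choose sign vectors that attain the larger of $\|B_y\|_\square$ and $\|B_\theta\|_\square$. Subtract their means and halve them. This gives vectors $s,q\in[-1,1]^n$ with mean zero. Since the matrices have zero row and column sums, the numbers $\beta_y=\langle q,B_ys\rangle$ and $\beta_\theta=\langle q,B_\theta s\rangle$ satisfy

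$$\max\{|\beta_y|,|\beta_\theta|\}\ge\beta/8.$$

Put $\psi_\chi=\chi\beta_y+(\beta_y-\beta_\theta)/\gamma$. Then

$$\beta_y=\psi_4-\psi_3,\qquad \beta_\theta=\beta_y-\gamma(4\psi_3-3\psi_4).$$

Both are at most $3\max\{|\psi_3|,|\psi_4|\}$ in absolute value. So we can fix $\chi\in\{3,4\}$ with

$$
|\psi_\chi|\ge\beta/24 .
\tag{14}
$$

Let $\kappa^2=\lambda\beta$ and $\alpha^2=\gamma/2$, with $R$ as in Section C.2. Write $y=(u,v,w)$ and $\theta=(u',v',w')$. Set $f_i=0$ and

$$
g_i(x,y)=\frac12(\kappa u+x-R)^2+\frac12v^2+v(\alpha s_ix+q_iw)+x^2+\frac\chi2w^2 .
\tag{15}
$$

The terms after the first equal

$$
\tfrac12(v+\alpha s_ix+q_iw)^2+\tfrac12(\alpha s_ix-q_iw)^2+(1-\alpha^2s_i^2)x^2+(\tfrac\chi2-q_i^2)w^2 .
$$

So $g_i$ is nonnegative and strongly convex. For $\kappa\le1$, its Hessian has norm at most $2+4+\sqrt2<8$. The agents' gradients agree at the origin.

Since $s$ and $q$ have mean zero, $G$ is separable in $u,v,w$. With $r=R-x-\kappa u$, we obtain

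$$
\Psi=\frac{\gamma\kappa^2r^2}{2(1+\gamma\kappa^2)}+\frac{\gamma v^2}{2(1+\gamma)}+\frac{\gamma\chi^2w^2}{2(1+\gamma\chi)} .
\tag{16}
$$

In particular $\Psi(0)\le\Delta$, so the instance belongs to $\mathcal P$.

**The dynamics.** Below, $O(\cdot)$ may depend on the scheme and on $(\gamma,\mu_0,c)$. It does not depend on $\lambda$, on $R$, or on the time index.

Put $V=(\bar v,\bar v')^\top$ and $Y=(\bar w,\bar w')^\top$. By (2) and (3),

$$
\begin{aligned}
\bar x^{k+1}&=\bar x^k+c\lambda\big(\kappa d^k-\alpha\langle s,\tilde{\mathbf v}^k-\tilde{\mathbf v}'^k\rangle\big),\\
V^{k+1}&=(I-\lambda\Gamma_2N_1)V^k+O(\lambda|\tilde{\mathbf z}^k|),\\
Y^{k+1}&=(I-\lambda\Gamma_2N_\chi)Y^k-\lambda\Gamma_2\big(\langle q,\tilde{\mathbf v}^k\rangle,\langle q,\tilde{\mathbf v}'^k\rangle\big)^\top .
\end{aligned}
\tag{17}
$$

Let $\mathbf s_*$ be the stacked vector with $s$ in the coordinates $v$ and $v'$, and zero elsewhere. The quantities $R$, $\bar u$ and $\bar u'$ enter all agents' directions equally. Therefore

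$$
\tilde{\mathbf D}^k=\alpha\bar x^k\mathbf s_*+O\big(\|V^k\|+\|Y^k\|+|\tilde{\mathbf z}^k|\big).
\tag{18}
$$

We prove by induction on the integer $T\le\lambda^{-5/2}$ that

$$
|\bar x^k|\le4R\quad\text{and}\quad|r^k|\le4R\qquad\text{for all }k\le T.
\tag{19}
$$

This holds for $T=0$. Assume that it holds for some $T\le\lambda^{-5/2}$.

**Step 1: the disagreement follows $\bar x$.** Let $Z=\max_{k\le T}|\tilde{\mathbf z}^k|$. By (11) and (17), $\|V^k\|+\|Y^k\|=O(Z)$ for $k\le T$. By (3) and (18), $Z=O(\lambda(R+Z))$. So for small $\lambda$ and all $k\le T$,

$$
|\tilde{\mathbf z}^k|+\|V^k\|+\|Y^k\|=O(\lambda R).
$$

Equations (13) and (17) now give $\bar x^{k+1}-\bar x^k=O(\lambda^2R)$ for $k\le T$.

Set $\bar x^j=0$ for $j<0$. Then $|\bar x^k-\bar x^{k-1-t}|=O((t+1)\lambda^2R)$ for all $t\ge0$ and $k\le T$. Substituting (18) into (3) and using $M<\infty$, we find for $k\le T$ that

$$
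\tilde{\mathbf v}^k=-\lambda\alpha\bar x^kB_ys+O(\lambda^2R),\qquad
\tilde{\mathbf v}'^k=-\lambda\alpha\bar x^kB_\theta s+O(\lambda^2R).
\tag{20}
$$

**Step 2: closing the induction.** Define $\hat x^k=\bar x^k+\frac{c\gamma\kappa}{1-c}d^k$. For $k\le T+1$, the bounds (13) give

$$
\hat x^k-\bar x^k=O(\lambda R),\qquad
\kappa\bar u^k=O\big((\lambda+\lambda^3k)R\big)=O(\sqrt\lambda\,R).
\tag{21}
$$

Combining (12) and (17), for $k\le T$ we have

$$
\hat x^{k+1}-\hat x^k=c\lambda\big(\gamma\kappa^2r^k-\alpha\langle s,\tilde{\mathbf v}^k-\tilde{\mathbf v}'^k\rangle\big)+O(\lambda^3R).
\tag{22}
$$

Let $\vartheta=\langle s,(B_\theta-B_y)s\rangle/(2\beta)$. By (4), $|\vartheta|\le1/2$. Substituting (20) and (21) into (22) yields

$$
\hat x^{k+1}=\hat x^k+c\gamma\beta\lambda^2\Big(R-(1+\vartheta)\hat x^k+O(\sqrt\lambda\,R)\Big).
$$

For small $\lambda$, this expresses $\hat x^{k+1}$ as a convex combination of $\hat x^k$ and $(R+O(\sqrt\lambda R))/(1+\vartheta)$. Since $\hat x^0=0$, we get $|\hat x^{T+1}|\le2R+O(\sqrt\lambda R)$.

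By (21), both $|\bar x^{T+1}|$ and $|r^{T+1}|$ are then at most $3R+O(\sqrt\lambda R)\le4R$. This closes the induction. All the estimates above therefore hold for $k\le\lambda^{-5/2}$.

**Step 3: the average of $w$ is displaced.** Put

$$Y_*^k=\lambda\alpha\bar x^kN_\chi^{-1}(\beta_y,\beta_\theta)^\top.$$

Then $Y_*^0=Y^0=0$ and $Y_*^{k+1}-Y_*^k=O(\lambda^3R)$. By (17) and (20),

$$
Y^{k+1}-Y_*^{k+1}=(I-\lambda\Gamma_2N_\chi)(Y^k-Y_*^k)+O(\lambda^3R).
$$

So (11) gives $Y^k-Y_*^k=O(\lambda^2R)$. The first row of $N_\chi^{-1}$ is $\chi^{-2}(\chi+1/\gamma,\,-1/\gamma)$. Hence

$$
\bar w^k=\lambda\alpha\chi^{-2}\psi_\chi\,\bar x^k+O(\lambda^2R).
\tag{23}
$$

**Step 4: the residual.** By (16), $\|\nabla\Psi(\bar x^k,\bar y^k)\|\gtrsim\kappa^2|r^k|+|\bar w^k|$. By (14), (21) and (23),

$$
\kappa^2|r^k|+|\bar w^k|\ge\frac{\alpha\lambda\beta}{384}\big(|R-\bar x^k|+|\bar x^k|\big)-O(\lambda^{3/2}R)\ge\frac{\alpha\lambda\beta R}{768}
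$$

for small $\lambda$. Since $(\lambda\beta R)^2=2\lambda\beta\Delta/\gamma$, the floor follows.

**The well-conditioned variant for $p=0$.** Delete the coordinate $u$ and the first term of (15). Take

$$f_i=\frac{\gamma\kappa^2}{2\mu_0}(x-R)^2,$$

which is $8$-smooth for small $\lambda$. Each $g_i$ is now $\frac12$-strongly convex in $(v,w)$.

With $r=R-x$, the first term of (16) becomes $\gamma\kappa^2r^2/2$, and $\kappa d^k$ in (17) becomes $\gamma\kappa^2r^k$. Equation (22) then holds with $\hat x=\bar x$ and no error term. Steps 1–4 apply with the terms in $u$ omitted. ∎

### C.4 Proof of Theorem 3.7

The upper bound is Theorem 3.5. For the lower bound, let $K$ be large and consider three ranges of $\lambda$.

- If $\lambda\le1/K$, Lemma C.2(1) gives $\mathcal R_K(\lambda)\gtrsim\Delta$.
- If $\lambda\ge K^{-2/5}$, Lemma C.2(2) gives $\mathcal R_K(\lambda)\gtrsim K^{-2/5}\sigma^2/n$.
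- Otherwise $\lambda K>1$ and $K<\lambda^{-5/2}$. Lemma C.2, together with Theorem 3.6 when $\beta>0$, gives
$$
\mathcal R_K(\lambda)\gtrsim\frac\Delta{\lambda K}+\lambda\Big(\frac{\sigma^2}n+\beta\Delta\Big)\ge2\sqrt{\frac\Delta K\Big(\frac{\sigma^2}n+\beta\Delta\Big)} .
$$

For large $K$, the bounds in the first two ranges exceed the last expression. All three instances have nonnegative convex quadratic losses. ∎

## Appendix D. Remaining proofs

**Proof of Corollary 3.8.** Algorithm 1 has $\beta=0$. Let $B=\sum_{t\ge1}(W^t-J)$. Then $(I-W)B=W-J$, so $b(W)>0$ whenever $W\ne J$. The classification follows from (6) and Theorem 3.7.

(1) For a sign vector $q$, the entries of $(I-W)q$ lie in $[-2,2]$. Hence $\|W-J\|_\square\le2b(W)$.

Row $i$ of $W-J$ has squared norm $\sum_jW_{ij}^2-1/n\ge1/d-1/n$. Applying (5) to $W-J$ with orthonormal vectors $\eta_j$ gives

$$
b(W)\ge\frac14\sqrt{\frac1d-\frac1n}\ge\frac1{4\sqrt{2d}} .
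$$

(2) On the ring, $B$ is positive semidefinite with largest eigenvalue $\cot^2(\pi/n)$. A corresponding eigenvector is $s_i=\cos(2\pi i/n)$, and $\frac1n\sum_is_i^2=\frac12$. Therefore

$$\tfrac12\cot^2(\pi/n)\le b(W)\le\cot^2(\pi/n),$$

so $\beta\asymp n^2$. ∎

**Proof of Proposition 3.9.** Let $Q=Q_1+Q_2$. Take $d_y=1$, start at zero, and feed the scheme the constant input $\mathbf D_y^k=\mathbf D_\theta^k=\eta\in\mathbb R^n$.

The first step of (3) shows that $\mathbf 1^\top Q=\mathbf 1^\top$, so no column of $Q$ vanishes. The supports of any rows that span the row space must then cover all $n$ columns. Thus $\operatorname{rank}Q\ge n/d$.

Now let $\beta=0$ and $\eta\perp\mathbf 1$. By (3), $\mathbf y^k\to0$ and $\boldsymbol\theta^k\to0$. Hence $P_3\mathbf m^k\to\lambda Q\eta$, and $Q\eta$ lies in the range of $P_3$. That range has dimension at most $N$, so $N\ge\operatorname{rank}Q-1$. ∎

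**Calculation for Example 1.1.** By symmetry, $x_1=x_2=x$, $y_{1,2}=\pm u$ and $\theta_{1,2}=\pm v$. The first agent's directions are

$$
D_x=\mu(x-1)+u-v,\qquad D_y=u+x+\frac{v-u}\gamma,\qquad D_\theta=v+x+\frac{v-u}\gamma .
$$

Consider sequences proportional to $\varphi^k$, where $\varphi\ge1$. The updates of $y$ and $\theta$ become

$$u=-c\lambda\,b_y(\varphi)D_y,\qquad v=-\lambda\,b_\theta(\varphi)D_\theta.$$

The multiplier is $\rho/(\varphi-\rho)$ for a plain variable and $\rho^2(\varphi-1)/(\varphi-\rho)^2$ for a tracked one. Both are continuous and bounded on $[1,\infty)$.

For small $\lambda$, these two linear equations give $u-v=r(\varphi)x$. The function $r$ is continuous, and uniformly in $\varphi$,

$$r(\varphi)=\lambda\big(b_\theta(\varphi)-cb_y(\varphi)\big)+O(\lambda^2).$$

Setting $\varphi=1$ and $D_x=0$ gives the stated equation for the limit.

The homogeneous recursion has a mode $\varphi^k$ whenever

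$$\varphi-1+c\lambda\big(\mu+r(\varphi)\big)=0.$$

If only $\theta$ is tracked and $\mu\le c\lambda b/2$, the left side is negative at $\varphi=1$ for small $\lambda$. It tends to $+\infty$ as $\varphi\to\infty$, so it has a root $\varphi>1$. ∎
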